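# Certifying the Rank from Few Entries: Sharp Thresholds for Noisy Gaussian-Factor Matrices of Large Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many random entries are needed to establish the rank of a large matrix? We study $n\times m$ matrices with Gaussian factors, fixed but large rank $r$, and arbitrary singular values $\sigma_1\ge\dots\ge\sigma_r$ of bounded ratio. About $\epsilon\sqrt{nm}$ entries are observed, with Gaussian noise of known variance $\Delta$. For $\Delta>0$ we find the threshold $\epsilon_k$ for detecting the $k$-th singular direction, as an explicit function of the spectrum, up to a factor that tends to 1 as $r\to\infty$. Above $\epsilon_r$, a polynomial-time algorithm that knows neither $r$ nor the spectrum certifies the rank and tolerates $o(n)$ corrupted entries. Below $\epsilon_r$, no algorithm with this tolerance can do so: $o(n)$ changes turn the sample into a sample from a matrix of rank $r+1$. The algorithmic half also holds for $\Delta=0$, where square matrices have $\epsilon_r=2r-\sum_l\sigma_r^2/\sigma_l^2$. This stays below the $2r$ entries per row needed for completion, whereas the known spectral thresholds grow with the condition number.

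## I. Introduction

Before completing a low rank matrix one has to know its rank. Saade, Krzakala and Zdeborová [1] asked how many random entries this takes. For Gaussian factors and equal singular values, they predicted by the cavity method that the Bethe Hessian finds the rank from $C(r)\,r\sqrt{nm}$ entries, with $C(r)\to1$. They left open the location of the information-theoretic transition.

Unequal singular values raise a second question. In a spectral method, the unobserved entries of the strong directions act as noise on the weak ones. The number of entries needed therefore grows with the condition number, and soon exceeds the number of parameters of the matrix. Is finding the rank still easier than completing the matrix?

We answer both questions for Gaussian factors of large rank and bounded condition number, with the lower bound requiring a positive, arbitrarily small, noise level. The directions become detectable one after another. To reach direction $k$, one pays for each direction $l$ a price $\varphi(\sigma_l^2/\sigma_k^2)$, in entries per row. For square matrices,
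$$\varphi(\lambda)=\lambda\quad(\lambda\le1),\qquad \varphi(\lambda)=2-1/\lambda\quad(\lambda\ge1).$$
The known spectral thresholds correspond to the price $\lambda$ throughout. For equal singular values and vanishing noise we recover the constant 1 of [1].

Sec. II defines the problem, states the two theorems and compares them with earlier work. Sec. III describes the algorithm. Sec. IV proves that it succeeds above the threshold, and Sec. V proves the converse.

## II. Problem definition and relation to other works

Let $x_1,\dots,x_n,y_1,\dots,y_m$ be independent standard Gaussian vectors in $\mathbb R^r$, and let
$$M_{ij}=\sum_{l=1}^r\sigma_l\,x_{il}\,y_{jl}.\tag{1}$$
We write $x^l=(x_{il})_i$, $y^l=(y_{jl})_j$ and $s_l=\sigma_l^2$. We assume $s_1\ge\dots\ge s_r$, $\sum_ls_l=1$ and $s_1/s_r\le\kappa$. Each entry is revealed independently with probability $\epsilon/\sqrt{nm}$, in the form $Y_{ij}=M_{ij}+\sqrt\Delta Z_{ij}$, with independent standard Gaussian $Z_{ij}$. We let $n\to\infty$ with $m/n\to\alpha$ and all other parameters fixed.

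An algorithm *detects* $x^k$ if the expected squared cosine between its output and $x^k$ stays bounded away from zero.

Rank estimation needs a more careful definition. With equal $s_l$ the kurtosis of $M_{ij}$ is $3+6/r$, so an estimator that trusts (1) can read $r$ off a histogram. As in [1], we want a non-parametric method, and we ask that its answer be valid whatever the matrix.

Call a deterministic sequence of matrices *admissible* if the mean fourth power of the entries is bounded and the nonzero singular values of $M/\sqrt{nm}$ are bounded away from zero. A *budget* is a sequence that is $o(n)$. An adversary who sees the matrix and the sample may alter that many revealed values. A rank estimator outputs an integer or abstains. It is *sound* for a budget if, for every admissible sequence and every adversary, the probability that it outputs a wrong integer tends to zero.

Put $\gamma=\sqrt\alpha+1/\sqrt\alpha$ and define
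$$\varphi(\lambda)=\begin{cases}\lambda,&\lambda\le1,\\[2pt] \dfrac{\gamma\lambda^3+3\lambda^2-1}{\lambda(\lambda^2+\gamma\lambda+1)},&\lambda\ge1,\end{cases}\qquad \Gamma(\tau)=\frac\Delta\tau+\sum_{l=1}^r\varphi\Big(\frac{s_l}\tau\Big),\qquad \epsilon_k=\Gamma(s_k).\tag{2}$$
In both theorems we fix $\alpha,\Delta,\kappa$ and $\delta\in(0,1)$, and assume $r\ge r_0(\alpha,\Delta,\kappa,\delta)$.

**Theorem 1.** *Let $\Delta\ge0$.*

*(a) If $\epsilon\ge(1+\delta)\epsilon_k$, then $x^l$ and $y^l$ can be detected in polynomial time for every $l\le k$.*

*(b) For every budget there is a sound polynomial-time rank estimator, depending only on $\alpha,\Delta,\epsilon$ and the budget, which outputs $r$ with probability tending to one whenever $\epsilon\ge(1+\delta)\epsilon_r$.*

**Theorem 2.** *Let $\Delta>0$ and $\epsilon\le(1-\delta)\epsilon_k$.*

*(a) The expected squared cosine between any estimator and $x^k$ tends to zero as $n\to\infty$. The same holds for $y^k$.*

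*(b) There is an almost surely admissible random matrix $M'$ of rank $r+1$ whose sample can be coupled with that of $M$ so that the positions agree and the expected number of differing values is $o(n)$. Consequently, for some budget, every sound estimator abstains on $M$ with probability tending to one.*

The function $\varphi$ increases to $\gamma$, and $\epsilon=\gamma r$ is the parameter count of a rank $r$ matrix. For $\Delta=0$ we have $r\le\epsilon_r\le r\varphi(\kappa)<\gamma r$. So for any bounded condition number and large $r$, the rank is certified with a constant fraction fewer entries than completion requires.

The closest rigorous results are those of Bordenave, Coste and Nadakuditi [2] and Stephan and Massoulié [3]. They treat general incoherent matrices and detect the singular values above a Kesten–Stigum threshold using non-backtracking matrices. In model (1) with large $r$, this requires $\epsilon$ to exceed approximately $(1+\Delta)/s_k$, which is (2) with $\varphi(\lambda)$ replaced by $\lambda$. For example, let $m=n$ and $\Delta=0$, and let half of the $s_l$ be $\kappa$ times the others. The spectral threshold for the last direction is $(\kappa+1)r/2$, while $\epsilon_r<3r/2$. I am not aware of an earlier sharp converse for this problem.

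The guarantees of OptSpace [4] and the spectrum estimates of Khetan and Oh [5] hold up to unspecified constants or larger factors. The recent order-optimal bounds for exact completion [6] concern at least $n\log n$ entries. The Bethe Hessian has been analyzed rigorously for block models [7]. Non-rigorous state evolution and Gaussian message passing for matrix completion appear in [8], least-squares messages in [9], and growing-rank formulas for fully observed matrices in [10].

Several tools are borrowed. We use leave-one-out resolvent identities [11], the Kesten–Stigum martingale [12], edge splitting [13], and semidefinite relaxation of bilinear forms with Gaussian rounding [14]. Robust recovery at the Kesten–Stigum threshold of block models was achieved in [15]. The converse draws on ideas from tree reconstruction [16], its transfer to graphs [17], and a channel comparison theorem [18].

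## III. Algorithm and motivation

### A. The algorithm

The revealed entries are the edges of a bipartite graph. We split them at random into independent samples, called *colours*. The *main* colour holds most of the entries. The search proceeds in stages, and each stage has its own *seed* colour, *link* colour and *probe* colours. At the start of a stage we have found the directions in $K=\{l:s_l\ge\tau\}$, for some level $\tau$.

1. Use the seed colour to form a weak estimate $b_i^0\in\mathbb R^r$, supported on $K$, of the latent vector at each vertex $i$. Starting from $b_{i\to j}=b_i^0$, iterate $T$ times on the main colour
$$b_{i\to j}\leftarrow\Psi^{\mathsf T}(D_0I+\Psi\Psi^{\mathsf T})^{-1}Y.\tag{3}$$
Here $\Psi$ has one row $(\sigma_lb_{j'\to i,l})_l$ for each neighbour $j'\ne j$ of $i$, and $Y$ lists the corresponding entries. The constant $D_0$ is given in Lemma 1.

2. Form the residuals $\rho_{ij}=Y_{ij}-\sum_l\sigma_lb_{i\to j,l}b_{j\to i,l}$. For an odd integer $t$, define
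$$(\mathcal Tf)(i)=\sum Y_{iv_0}\,\rho_{v_0v_1}\cdots\rho_{v_{t-1}v_t}\,f(v_t).\tag{4}$$
The sum runs over link edges $iv_0$ and non-backtracking main paths $v_0,\dots,v_t$.

3. Extract new directions from a high power of $\mathcal T$, using a semidefinite program and the probes. Lower $\tau$ and repeat.

4. On held-out entries, look for $k$ vectors that exhibit $k$ independent directions of $M$ and account for its whole Frobenius norm. Output $k$ if they exist, and abstain otherwise.

Steps 1–3 use the spectrum. Step 4 is valid for any candidate vectors, so we remove this dependence by trying a slowly growing list of parameter choices.

### B. Motivation

The following argument is heuristic. Suppose the residuals have variance $D$. An unknown direction is then above the Kesten–Stigum threshold of (4) when $\epsilon s_l>D$, so the detection level is $\tau=D/\epsilon$. A direction estimated with squared correlations $p_l,q_l$ on the two sides contributes $s_l(1-p_lq_l)$ to $D$. At the fixed point of (3) this equals $\tau\varphi(s_l/\tau)$. Summing over $l$ gives $\epsilon=\Gamma(\tau)$. Each discovery lowers $D$ and uncovers further directions, until this equation holds.

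## IV. Analysis of performance in detection

The neighbourhood of a vertex converges to a Poisson tree in which rows have $\epsilon\sqrt\alpha$ children on average and columns have $\epsilon/\sqrt\alpha$. We write $z$ for the latent vector of a vertex, or $x$ for a parent and $y$ for a child, whichever side they are on.

By discarding entries, it suffices to prove the theorems for $\epsilon=(1\pm\delta)\epsilon_k$. Then $\epsilon\asymp r$ and $s_l\asymp1/r$. If a theorem failed there would be a sequence of counterexamples with $r\to\infty$. We work along such a sequence and pass to subsequences freely. In Secs. IV A–C and V A–B, asymptotic notation refers to $r\to\infty$ at fixed depth. A random variable is *tame* if each of its moments is bounded uniformly in $r$ and in any indices.

### A. Messages on the tree

For $p,q\in[0,1]^r$ put $D(p,q)=\Delta+\sum_ls_l(1-p_lq_l)$. We assume $\Delta>0$, and return to $\Delta=0$ in Sec. IV C.

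A pair $(y,b)$ of vectors in $\mathbb R^r$, with $y$ standard Gaussian, is *regular with profile $q$* if:

- its law is invariant under each flip $(y_l,b_l)\mapsto(-y_l,-b_l)$;
- the $b_l$ are tame;
- for all deterministic weights $w_l=O(1/r)$, both $\sum_lw_l(b_ly_l-q_l)$ and $\sum_lw_l(b_l^2-q_l)$ tend to zero in probability.

By truncation, the last property extends to random weights, independent of the pair, with $rw_l$ tame.

**Lemma 1.** *Let $x$ have $\mathrm{Poisson}(d)$ children, $d\asymp r$, carrying independent copies of a regular pair with profile $q$. Let $b$ be given by (3) with $D_0=D(\mathbf 1,q)$. Then $(x,b)$ is regular, and its profile $p$ is the unique solution of*
$$\frac{p_l}{1-p_l}=\frac{d\,s_lq_l}{D(p,q)}.\tag{5}$$

*Proof.* Equation (5) is equivalent to
$$1=\frac{D_0}D+\sum_l\frac{s_lq_l}{D+ds_lq_l}.\tag{6}$$
On $[\Delta,1+\Delta]$ the right side decreases with slope bounded away from zero. The solution $D$ is therefore unique and stable under perturbation.

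Let $\Phi_{jl}=\sigma_ly_{jl}$, so that $Y=\Phi x+\sqrt\Delta Z$. Define
$$R=(D_0+\Psi\Psi^{\mathsf T})^{-1},\quad G=(I+\Psi^{\mathsf T}\Psi/D_0)^{-1},\quad\Sigma=\Phi\Phi^{\mathsf T}+\Delta,$$
$$P=\Psi^{\mathsf T}R\Phi,\qquad Q=\Psi^{\mathsf T}R\Sigma R\Psi.$$
These matrices have tame operator norms, since $\|\Psi^{\mathsf T}R\|\le D_0^{-1/2}$ and $\Phi$ is Gaussian. Given the children, $(x,b)$ is centred Gaussian with $\mathbb E\,bx^{\mathsf T}=P$ and $\mathbb E\,bb^{\mathsf T}=Q$. Symmetry and tameness follow, and the quadratic forms in the definition have conditional variance $O(1/r)$ up to tame factors.

It remains to show $P_{ll}\approx Q_{ll}\approx p_l$. Here $\approx$ means that the difference tends to zero in probability for uniformly random indices.

A superscript $(j)$ or $(l)$ denotes deletion of row $j$ or column $l$ from both $\Psi$ and $\Phi$. A deletion is a perturbation of bounded rank and tame norm, so it changes a typical diagonal entry by $o(1)$.

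We use one fact repeatedly. Consider a bilinear form in row $j$ of $\Psi$ and $\Phi$, whose matrix has tame norm and is computed without that row. By flip symmetry its off-diagonal part is centred with variance $O(1/r)$. The same holds for column $l$. Regularity evaluates the diagonal part for a row. For a column we use the law of large numbers and $\mathbb Eb_{jl}^2\approx\mathbb Eb_{jl}y_{jl}\approx q_l$.

Schur complements now give
$$R_{jj}^{-1}=D_0+\Psi_{j\cdot}G^{(j)}\Psi_{j\cdot}^{\mathsf T}\approx\tilde D:=D_0+\sum_ls_lq_lG_{ll},$$
$$G_{ll}^{-1}=1+\Psi_{\cdot l}^{\mathsf T}R^{(l)}\Psi_{\cdot l}\approx1+ds_lq_l/\tilde D.$$
Thus $\tilde D$ solves (6) approximately, so $\tilde D\approx D$ and $G_{ll}\approx1-p_l$. Since $\Psi_{\cdot l}^{\mathsf T}R=G_{ll}\Psi_{\cdot l}^{\mathsf T}R^{(l)}$, we get $P_{ll}\approx(1-p_l)ds_lq_l/D=p_l$.

Next, $(RY)_j=R_{jj}(Y_j-\Psi_{j\cdot}b^{(j)})$. Taking the variance over $(x,Z)$ gives
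$$(R\Sigma R)_{jj}\approx W/D^2,\qquad W=\Delta+\sum_ls_l(1-2p_lq_l+q_lQ_{ll}).$$
Writing $\Sigma=\Sigma^{(l)}+\Phi_{\cdot l}\Phi_{\cdot l}^{\mathsf T}$, we obtain $Q_{ll}\approx p_l^2+p_l(1-p_l)W/D$. Hence
$$W-D\approx(W-D)\,D^{-1}\sum_ls_lq_lp_l(1-p_l).$$
The sum is at most $D-\Delta$. So $W\approx D$ and $Q_{ll}\approx p_l$. ∎

### B. Analysis of the phase transition

Let $p^t,q^t$ be the row and column profiles obtained by iterating (5) in parallel, with $d=\epsilon\sqrt\alpha$ and $d=\epsilon/\sqrt\alpha$. Let $D_t$ denote either of the two values of $D$ at step $t$.

**Lemma 2.** *The following hold along a subsequence, with $r\to\infty$ first and $t\to\infty$ second.*

*(i) Suppose $\epsilon\ge c\,\Gamma(\tau)$ with $c>1$ constant and $\tau\asymp1/r$. Let $K=\{l:s_l\ge\tau\}$ and $p^0=q^0=h\mathbf 1_K$, with $h>0$ constant. Then $\limsup D(p^t,q^t)/(\epsilon\tau)\le1/c$.*

*(ii) Suppose $\epsilon=(1-\delta)\epsilon_k$ and $p^0=q^0=\mathbf 1$. Then $\limsup\epsilon s_k/D_t\le1-\delta$.*

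*Proof.* Choose a subsequence along which $\epsilon/r$, $r\tau$, $rs_k$ and the empirical law of $(rs_l,\mathbf 1_{l\in K})$ converge. Any fixed number of steps converges to the same recursion with integrals in place of sums. We argue in this limit and keep the notation.

If $D$ were frozen at $\epsilon\tau'$, a coordinate with $\lambda=s_l/\tau'$ would follow
$$\frac p{1-p}=\sqrt\alpha\,\lambda q,\qquad\frac q{1-q}=\frac{\lambda p}{\sqrt\alpha}.$$
These maps are increasing and concave, so every positive start converges to the largest fixed point. That point is zero for $\lambda\le1$, and otherwise
$$p_*=\frac{1-\lambda^{-2}}{1+1/(\sqrt\alpha\lambda)},\qquad q_*=\frac{1-\lambda^{-2}}{1+\sqrt\alpha/\lambda}.$$
In both cases $\lambda(1-p_*q_*)=\varphi(\lambda)$. In particular $\varphi(\lambda)/\lambda$ is nonincreasing. Also $\varphi$ is increasing, since for $\lambda>1$ the numerator of $\varphi'$ is $(\gamma^2-3)\lambda^4+2\gamma\lambda^3+6\lambda^2+2\gamma\lambda+1$.

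(i) Define $\Gamma_K$ like $\Gamma$, with $\varphi(\lambda)$ replaced by $\lambda$ for $l\notin K$. Then $\Gamma_K(\tau')$ is strictly decreasing and $\tau'\Gamma_K(\tau')$ is nondecreasing. Therefore
$$\Gamma_K(\tau/c)\le c\,\Gamma_K(\tau)=c\,\Gamma(\tau)\le\epsilon.$$
Let $\epsilon\bar\tau=\limsup D_t$. Compare with the frozen recursion at $\tau'>\bar\tau$ and let $\tau'\downarrow\bar\tau$. On $K$, the lower limits of $p_l^t,q_l^t$ are at least $p_*,q_*$ evaluated at $s_l/\bar\tau$. Hence both $\epsilon\bar\tau$ and $\limsup D(p^t,q^t)$ are at most $\bar\tau\,\Gamma_K(\bar\tau)$. The first bound gives $\bar\tau\le\tau/c$. The second then gives the claim.

(ii) Let $\epsilon\underline\tau=\liminf D_t$. The opposite comparison gives $\epsilon\ge\Gamma(\underline\tau)$. Since $\Gamma(s_k/(1-\delta))\ge(1-\delta)\Gamma(s_k)=\epsilon$, we get $\underline\tau\ge s_k/(1-\delta)$. ∎

### C. Amplification of the next directions

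We now prove Theorem 1. If $\Delta=0$, steps 1–3 add Gaussian noise of a small fixed variance $\Delta'$. This multiplies $\epsilon_k$ by at most $1+\kappa^2\Delta'$. After decreasing $\delta$ we may thus assume $\Delta>0$ in those steps.

Put $c=1+\delta/2$ and give the main colour density $\epsilon_0=c\epsilon_k$. The levels are $\tau=s_kc^{a/2}$. The integer $a$ starts at the first value with $\tau>s_1$ and decreases to 1, so the number of stages is bounded. We can therefore give every seed and link colour a density $\epsilon'\asymp r$, and every probe colour density 1.

A *proxy* for direction $l$ is a function $w^l$ of the rooted coloured tree, one for each side, with these properties:

- $\mathbb E[w^l\mid z]=z_l$, where $z$ is the latent vector of the root, and $\mathbb E(w^l)^2=O(1)$.
- It depends only on the root and on the subtrees attached to it by link edges of the stages so far.
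- Besides the data and auxiliary Gaussian vectors drawn by the algorithm, it reads only latent coordinates $l'$ with $s_{l'}\ge s_l$.
- Flipping coordinate $l'$ of all latent and auxiliary vectors negates $w^l$ if $l'=l$, and preserves it otherwise.

Write $z^l$ for the function assigning to each vertex its $l$-th latent coordinate, and $o$ for the root.

**Lemma 3.** *Suppose proxies are given for $K=\{l:s_l\ge\tau\}$. For suitable seeds, suitable constants $T,t$ and large $r$, there is a set $K'$ disjoint from $K$, with $K\cup K'\supseteq\{l:s_l\ge\tau/\sqrt c\}$, such that the following holds. For each $l\in K'$ there is $\mu_l>0$ for which $L=(\mathcal T/\mu_l)^N$ satisfies, as $N\to\infty$ at fixed $r$,*
$$Lz^l\to w^l,\qquad Lz^{l'}\to0\ \ (l'\notin K\cup K'),\qquad\mathbb E\sum_uL(o,u)^2(1+|z_u|^2)\to0.\tag{7}$$
*The first two limits are in $L^2$, and $w^l$ is a proxy.*

*Proof. Seeds.* Clip each given proxy at a large constant, obtaining $\bar w^l$ with $a_l=\mathbb E z_l\bar w^l\ge1/2$. At a vertex with latent vector $x$ and mean seed degree $d'$, set
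$$b_l^0=h\Big(g_l+\frac1{d'\sigma_la_l}\sum_{j\text{ seed neighbour}}Y_j\bar w_j^l\Big)\quad(l\in K),\qquad b_l^0=0\quad(l\notin K).$$
Here $h$ is a small constant. The $g_l$ are auxiliary Gaussians, with variances chosen so that the bracket has second moment $1/h$.

Given $x$, the normalized sum is compound Poisson with mean $x_l$ and jumps $O(r^{-1/2})|Y_j|$. By flip symmetry its conditional variance has the form $O(1)+\sum_{l'}O(1/r)x_{l'}^2$, with deterministic coefficients. Conditional covariances between coordinates are $O(|x_lx_{l'}|/r)$, and higher cumulants vanish as $r\to\infty$. Hence the variables $(b_l^0)^2$ are asymptotically uncorrelated with mean $h$, and so are the $b_l^0x_l$. Thus $(x,b^0)$ is regular with profile $h\mathbf 1_K$.

By Lemmas 1 and 2(i), we can fix $T\ge1$ such that $D=D(p^T,q^T)$ satisfies
$$\epsilon_0s_l/D\ge c^{1/4}\qquad\text{whenever }s_l\ge\tau/\sqrt c.\tag{8}$$

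*Residuals along a path.* By the Mecke formula, expected sums over paths are computed on a fixed path with independent trees attached to its vertices. Let $b_v^\circ$ be the time $T$ message computed from the tree attached at $v$. Define $\rho_e^\circ$ like $\rho_e$, using these messages.

The true message from $v$ along the path uses at most one extra child $j$. It differs from $b_v^\circ$ by $G^{(j)}\Psi_{j\cdot}^{\mathsf T}(RY)_j$, which has tame Euclidean norm. The two sides of an edge are independent and flip symmetric. Khintchine's inequality therefore shows that $\rho_e$ is tame and that $\rho_e-\rho_e^\circ\to0$ in every $L^p$. Tameness also holds on a union of two paths.

Condition on the pairs $(z_v,b_v^\circ)$ up to flips. Products of signs along the edges of a path are independent, so the $\rho_e^\circ$ are conditionally independent and centred. By regularity their conditional variances tend to $D$.

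*The mean.* Fix $l\notin K$. Condition on the data, the auxiliary vectors, and all latent variables except the signs of coordinate $l$. This determines the weights in (4). The sign products on the edges remain independent, with means
$$J_e=\tanh(aZ_e\pm a^2),\qquad a=\sigma_l|x_ly_l|/\sqrt\Delta,$$
where $\pm$ is the true sign product. We have
$$|J_e|\le a(1+|Z_e|),\qquad|J_e-aZ_e|\le2a^2(1+|Z_e|)^2.\tag{9}$$
Also $\rho_e^\circ-\sqrt\Delta Z_e$ does not involve the noise on the path. Hence
$$\mathbb E\Big[z_{v_0l}z_{v_tl}\prod_e\rho_e\Big]=\mathbb E\Big[|z_{v_0l}z_{v_tl}|\prod_e\rho_eJ_e\Big]=\sigma_l^t(1+o(1)).$$
By flip symmetry, only coordinate $l$ of the link entry contributes to the mean of (4). We get the exact identity $\mathbb E[\mathcal Tz^l\mid x]=\mu_lx_l$, where
$$\mu_l=\epsilon'\sigma_l(\epsilon_0\sigma_l)^t(1+o(1))$$
uniformly in $l\notin K$. Reversing the main path shows that $\mu_l$ is the same on both sides.

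*The variance.* Put $\Omega(z)=\Delta+\sum_{l'}s_{l'}z_{l'}^2$. Suppose that $f$ at a vertex depends only on that vertex and its link subtrees, with $\mathbb E[f\mid z]=0$ and $\mathbb E[f^2\mid z]\le\Omega(z)$. Distinct paths then contribute orthogonal terms to $\mathcal Tf$. Expand the square of the link entry. Its cross terms vanish by flip symmetry, and
$$\mathbb E[(\mathcal Tf)^2\mid x]\le\nu\,\Omega(x),\tag{10}$$
$$\nu=\epsilon'\epsilon_0^t\max_{l'}\mathbb E\Big[(1+z_{v_0l'}^2)\,\Omega(z_{v_t})\prod_e\rho_e^2\Big]=(2+2\Delta+o(1))\,\epsilon'(\epsilon_0D)^t.$$
The function $\mathcal Tf$ is again conditionally centred, so (10) can be iterated.

By (8) and $\epsilon's_l\asymp1$, we can fix $t$ so that $\mu_l^2\ge2\nu$ for all $l\notin K$ with $s_l\ge\tau/\sqrt c$. Define $K'=\{l\notin K:\mu_l^2\ge2\nu\}$.

For $l\notin K$ let $f_l=\mathcal Tz^l-\mu_lz^l$. Its conditional variance is a sum over pairs of paths sharing their first $i\ge1$ edges. There are $O(r^{2(t+1)-i})$ such pairs on average. Each carries $2(t+1-i)$ factors $J_e$, of order $r^{-1/2}$. Treating the link entry as in (10), we get
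$$\mathbb E[f_l^2\mid x]\le O(r^{t+1})\,\Omega(x)=O(\mu_l^2)\,\Omega(x).$$

Finally,
$$\mathcal T^Nz^l=\mu_l^Nz^l+\sum_{i<N}\mu_l^{N-1-i}\,\mathcal T^if_l.$$
For $l\in K'$, (10) shows that $\mu_l^{-N}\mathcal T^Nz^l$ converges geometrically. The limit has all the properties of a proxy. For $l'\notin K\cup K'$, both $\mu_{l'}$ and $\sqrt\nu$ are smaller than $\mu_l$, which gives the second limit in (7). For the third, apply (10) to $\sqrt\Omega$ times independent random signs. ∎

### D. From the tree to the matrix

From here to the end of Sec. IV, $r$ is fixed and $n\to\infty$. Constants may depend on $r$. Inner products and norms of vectors are normalized as averages. The matrix $M$ and the probes act by $(Mv)_i=m^{-1}\sum_jM_{ij}v_j$, and $\|\cdot\|_{\rm HS}$ is the root mean square of the entries. We need three preliminaries.

*Local rules.* A local rule is a bounded function of a neighbourhood of fixed radius. It is Lipschitz in the real marks, and vanishes if the neighbourhood is too large or contains a cycle. Local rules are dense in $L^2$ of the tree, and their empirical averages on the graph converge to their tree expectations. We use $w^l$ also for the vector given by an arbitrarily accurate local approximation of the proxy.

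The entries of $L$ are local functions of the data, the auxiliary vectors and the earlier proxies. By dominated convergence they can be replaced by local rules, changing (7) as little as we wish. The resulting matrix has bounded entries and boundedly many nonzero entries in each row and column. Once these rules are fixed, the empirical version of (7) is stable under fine rounding of the data, small errors in the earlier proxies, and any $o(n)$ alterations.

*Probes.* The isolated edges of a probe colour form a uniform matching of size $n_1\asymp n$. Clip their values to $[-H,H]$, round them to multiples of $1/H$, and multiply by $nm/n_1$. The resulting matrix $A$ has norm $O(H)$, both on $\ell^2$ and on $\ell^\infty$. Its mean $M^H$, given $M$, satisfies $\|M-M^H\|_{\rm HS}=O(1/H)$. For fixed bounded $u,v$, the bounded differences inequality gives
$$\mathbb P\big(|\langle u,(A-M^H)v\rangle|>\zeta\big)\le2e^{-c'n},\tag{11}$$
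where $c'>0$ depends on $\zeta$, $H$ and the bounds on $u,v$.

*Corruptions.* Data are read only after clipping and rounding, so the adversary has $e^{o(n)}$ distinguishable ways to alter them. For each fixed way, whatever is computed before a probe is opened is independent of the clean probe, given $M$. An estimate with failure probability $e^{-c'n}$ thus holds against every adversary. Alterations within the probe change its action on bounded vectors by $o(1)$ and preserve its norm bounds.

To make the colours independent we allow an entry to receive several colours. This happens $O(1)$ times in expectation, and we count the shared noise on these entries as alterations.

**Lemma 4.** *For each stage and each $\eta>0$, a polynomial-time procedure outputs a list of boundedly many vectors with bounded entries. With probability tending to one, against every adversary, the list contains a vector within $\eta$ of $w^l$ for every $l\in K\cup K'$ and each side.*

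*Proof.* We use induction on the stage. The procedure is run on every tuple from the previous list, and we follow a tuple that approximates the earlier proxies. Its accuracy is chosen last.

Put $K^+=K\cup K'$. For a unit vector $a\in\mathbb R^{K^+}$, let $w_a=\sum_la_lw^l$ on the rows, and define $w_a'$ likewise on the columns. Fix $R$ exceeding all their norms by 1. Up to arbitrarily small errors, $\langle w_a,x^l\rangle=a_l$, with $a_l=0$ outside $K^+$. Hence $\langle w_a,Mw_a'\rangle\ge\sigma_r$ up to such errors.

We choose, in this order, a small $\zeta$, a large $H$, a small $\xi$, and large $B\le B'$. We take $B$ so that clipping any $w_a$ or $w_a'$ at $B$ moves it by at most $\xi/2$.

*Step 1: small subspaces.* Suppose the quantities in (7) are within $\eta_1$ of their limits. Then $L$ has at most $\eta_1^{1/2}n$ singular values above $\eta_1^{1/4}$. The span of the corresponding left singular vectors passes within $O(\eta_1^{1/4})$ of $w^l$.

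Let $U$ be the sum of these spans over $l\in K'$ and of the earlier approximate proxies. Define $V$ likewise on the columns. For small $\eta_1$, every $w_a$ is within $\xi/2$ of $U$ and every $w'_a$ is within $\xi/2$ of $V$. The dimensions are an arbitrarily small fraction of $n$.

Let $\mathcal C_U$ be the set of vectors of norm at most $R$ that are within $\xi$ of $U$ and within $\xi$ of the cube $[-B',B']^n$. Define $\mathcal C_V$ similarly. The set $\mathcal C_U$ is covered at radius $5\xi$ by $(CR/\xi)^{\dim U}$ points of the cube. Open a probe $A$ and apply (11) to all pairs of net points. The remaining errors are $O(R^2/H+HR\xi)$, so
$$|\langle u,(A-M)v\rangle|\le\zeta\qquad\text{for all }u\in\mathcal C_U,\ v\in\mathcal C_V.\tag{12}$$

*Step 2: elimination.* Set $A_0=A$ and $c_0=\sigma_r/2$. Given $A_j$, maximize $\langle u,A_jv\rangle$ over $u,v$ whose coordinates are Euclidean vectors, subject to
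$$\max_i|u_i|\le B,\qquad\|u\|\le R,\qquad\operatorname{dist}(u,U)\le\xi,$$
and the same constraints on $v$. The distance is taken componentwise in mean square. This is a semidefinite program. Stop if its value is below $c_0$.

Otherwise project all coordinates on one standard Gaussian vector. For the resulting scalar vectors, let $Q$ be the sum over both sides of
$$\|u\|^2/R^2+\operatorname{dist}(u,U)^2/\xi^2+\operatorname{dist}(u,[-B',B']^n)^2/\xi^2.$$
For $B'$ large, $\mathbb EQ\le6$. The objective has mean at least $c_0$ and bounded second moment. It therefore exceeds $c_0(1+Q)/8$ with probability bounded below, and we make up to $n$ attempts.

Dividing both vectors by $\sqrt{1+Q}$ gives $u_j\in\mathcal C_U$ and $v_j\in\mathcal C_V$, with *pivot* $\langle u_j,A_jv_j\rangle\ge c_0/8$. Set
$$A_{j+1}=A_j-\frac{(A_jv_j)\otimes(A_j^*u_j)}{\langle u_j,A_jv_j\rangle}.$$
The product of the pivots equals $\det(\langle u_i,Av_j\rangle)_{i,j}$. By (12), this matrix is entrywise within $\zeta$ of a bounded matrix of rank at most $r$. For small $\zeta$, there are at most $r$ pivots.

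At termination the clipped vectors $\bar w_a,\bar w_a'$ are feasible. Their value is below $c_0$ for the last matrix, and at least $3c_0/2$ for $A$. By the Schur complement formula, the difference is a linear combination of the numbers $\langle\bar w_a,Av_j\rangle$. Its coefficients are bounded in terms of $r,R,c_0$. Using (12) again,
$$\max_j\Big|\sum_{l\in K^+}a_l\sigma_l\langle y^l,v_j\rangle\Big|\ge c_1\qquad\text{for every unit }a,$$
where $c_1>0$ depends only on $r,R,c_0$. Hence for each $l\in K'$ some combination $v$ of the $v_j$, with bounded coefficients, satisfies
$$Mv=x^l+\sum_{l'\notin K^+}O(1)\,x^{l'}.\tag{13}$$
Replace the $v_j$ by their clippings at $B'$ before forming this combination. This changes the preceding lower bound by $O(\xi)$, so (13) still holds. Now $\|v\|_\infty$ is bounded independently of $\eta$.

*Step 3: producing the proxy.* Take a new approximation $L$ for direction $l$, and a new probe $A'$ with clipping level $H'$. By (7) and (13), $LMv$ is as close to $w^l$ as we wish. The variance formula for a uniform matching gives
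$$\mathbb E\|L(A'-M^{H'})v\|^2\le C\|v\|_\infty^2\,\frac1n\sum_{i,i'}L_{ii'}^2(1+|x_{i'}|^2),$$
with $C$ independent of $H'$. By (7) this is also as small as we wish. The squared norm concentrates exponentially, by bounded differences.

With $L$ fixed, choose $H'$ so that $L(M-M^{H'})v$ is small. Then $LA'v$ is within $\eta/2$ of $w^l$. We output $LA'v$ for all $v$ in a sufficiently fine grid of combinations, together with the previous list. The column side is identical. ∎

A uniformly random vector from the last list, on the required side, proves Theorem 1(a).

### E. The certificate

The procedures of Lemma 4 may be taken from a countable family. Indeed their parameters can be chosen rational, and their local rules can be chosen from a countable dense set. We stop any run that exceeds its prescribed number of pivots, so each procedure has bounded output size on every input.

Reserve entries of density $\min(1,\epsilon/2)$ for four probes $A_1,\dots,A_4$, with $H=2^N$. Run the first $N$ procedures on the remaining entries. Rescale each nonzero column vector that they output to have maximum norm 1. For every tuple $v_1,\dots,v_k$ of these vectors with $k\le N$, compute
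$$\hat S_1=(\langle A_1v_a,A_2v_b\rangle)_{a,b},\qquad\hat S_2=(\langle A_3^*A_1v_a,A_4^*A_2v_b\rangle)_{a,b}.$$
Let $\hat F$ be the mean square of the clipped values in the first probe, minus $\Delta$. Output $k$ if some tuple of size $k$ satisfies
$$\sigma_{\min}(\hat S_1)\ge1/N,\qquad\operatorname{tr}(\hat S_1^{-1}\hat S_2)\ge\hat F-1/N.\tag{14}$$
If none does, abstain.

Apply (11) to one probe at a time, with the union bound over corruptions. For fixed $N$, every entry of $\hat S_1,\hat S_2$ is within $1/H$ of its value with $M^H$ in place of the probes. Likewise $\hat F$ is within $1/H$ of its uncorrupted mean. The failure probability tends to zero uniformly over all matrices, because only clipped values are used. Let $N=N(n)\to\infty$ slowly enough that this remains true and the running time stays polynomial.

For an admissible sequence, $\hat S_1$, $\hat S_2$ and $\hat F$ are then entrywise within $O(2^{-N})$ of
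$$S_1=(\langle Mv_a,Mv_b\rangle),\qquad S_2=(\langle M^*Mv_a,M^*Mv_b\rangle),\qquad\|M\|_{\rm HS}^2.$$
Moreover $\operatorname{tr}(S_1^{-1}S_2)=\|\Pi M\|_{\rm HS}^2$, where $\Pi$ projects on the span of the $Mv_a$.

The first condition in (14) forces $\operatorname{rank}M\ge k$. The second forces $\|M-\Pi M\|_{\rm HS}^2\le2/N$, and hence $\operatorname{rank}M\le k$ for large $n$. So the estimator is sound.

If $\epsilon\ge(1+\delta)\epsilon_r$, one procedure in the family approximates all $r$ column proxies. For that tuple, $\sigma_{\min}(S_1)$ is bounded below and $\Pi M=M$. Thus (14) holds with $k=r$. This proves Theorem 1(b). ∎

## V. Analysis below the threshold

Let $\Delta>0$ and $\epsilon=(1-\delta)\epsilon_k$. We show that on the tree, the sign of coordinate $k$ at the root is forgotten even when all latent vectors at a large depth are revealed. State evolution alone leaves an error that vanishes only as $r\to\infty$. To obtain exact vanishing at fixed $r$, we bound every error relative to the information that remains.

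### A. Computation of the posteriors

An observation $\omega$ of $y$ is *symmetric* if the coordinate flips act on it and preserve the law of $(y,\omega)$. Write $\hat y=\mathbb E[y\mid\omega]$. A symmetric observation is *sharp with profile $q$* if $(y,\hat y)$ is regular with profile $q$ and $\|\operatorname{Cov}(y\mid\omega)\|=o(r)$ in probability.

For two independent posterior samples $y^1,y^2$, sharpness and Chebyshev's inequality give $\sum_lw_l(y_l^1y_l^2-q_l)\to0$, for the same weights as before.

**Lemma 5.** *Let $(x,\omega')$ and $(y,\omega)$ be independent, with $\omega',\omega$ sharp of profiles $p,q$. Put $D=D(p,q)$, $Y=\sum_l\sigma_lx_ly_l+\sqrt\Delta Z$ and $\hat Y=\sum_l\sigma_l\hat x_l\hat y_l$. If $f=f(y,\omega)$ is bounded in $L^4$, then*
$$\mathbb E[fZ\mid Y,\omega,\omega']-\sqrt\Delta\,\mathbb E[f\mid\omega]\,\frac{Y-\hat Y}D\to0\quad\text{in }L^3.$$
*Moreover $\mathbb E[(Y-\hat Y)^2\mid\omega,\omega']-D\to0$ in every $L^p$.*

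*Proof.* Let $\langle\cdot\rangle$ denote the average given $(\omega,\omega')$. Put $\xi=\sum_l\sigma_l(x_ly_l-\hat x_l\hat y_l)$, which is tame. Take two posterior samples. Condition on $(\omega,y^1,y^2)$, and on $(x^1,x^2,\hat x)$ up to flips. Then $(\xi^1,\xi^2)$ is a Rademacher sum with uniformly small terms. By sharpness its covariance matrix is $(D-\Delta)I+o(1)$.

Expand the square below over the two samples and use the central limit theorem. For each real $u$ this gives
$$\mathbb E\,\big|\big\langle f\,(e^{iu\xi}-e^{-u^2(D-\Delta)/2})\big\rangle\big|^2\to0.$$
Let $g_v$ be the centred Gaussian density of variance $v$. Fourier inversion, with the integrable factor $e^{-\Delta u^2/2}$, gives
$$\sup_\zeta\big|\langle fg_\Delta'(\zeta-\xi)\rangle-\langle f\rangle g_D'(\zeta)\big|\to0,\qquad\sup_\zeta\big|\langle g_\Delta(\zeta-\xi)\rangle-g_D(\zeta)\big|\to0$$
in probability. The conditional expectation in the lemma equals $-\sqrt\Delta\,\langle fg_\Delta'(\zeta-\xi)\rangle/\langle g_\Delta(\zeta-\xi)\rangle$, evaluated at the tame point $\zeta=Y-\hat Y$. Both claims follow by uniform integrability. ∎

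**Lemma 6.** *Let the $\mathrm{Poisson}(d)$ children of $x$ have independent sharp observations $\omega_j$ with profile $q$. Then $O=(Y_j,\omega_j)_j$ is a sharp observation of $x$ with profile (5). So is $(O,x_k)$.*

*Proof.* Define $\Psi,G,b$ as in Lemma 1, from the messages $\hat y_j$. The derivative in $x_l$ of the log-likelihood of child $j$ is
$$\sigma_l\Delta^{-1/2}\,\mathbb E[y_{jl}Z_j\mid Y_j,\omega_j,x].$$
Apply Lemma 5 with $\omega'=x$. The derivative equals $\Psi_{jl}(Y_j-\Psi_{j\cdot}x)/D_0$, up to an error with second moment $o(1/r)$ uniformly in $l$. Given $x$, these errors are centred and independent over $j$. The gradient of the log posterior density is therefore
$$S=-G^{-1}(x-b)+e,\qquad\mathbb E|e|^2=o(r).$$
Integration by parts under the posterior gives $\langle S\rangle=0$ and $\langle S(x-\hat x)^{\mathsf T}\rangle=-I$. Hence
$$\hat x=b+G\langle e\rangle,\qquad\operatorname{Cov}(x\mid O)=G+G\langle e(x-\hat x)^{\mathsf T}\rangle.$$
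Since $\|G\|\le1$, Lemma 1 and the Cauchy–Schwarz inequality give sharpness.

If $x_k$ is also given, integration by parts remains valid in the other coordinates. We absorb the component $S_k$, which has bounded second moment, into $e$. ∎

### B. Decay of the information on one sign

Let $\bar y$ be $y$ with $y_k$ replaced by $|y_k|$, and let $\theta=\mathbb E[\operatorname{sign}y_k\mid\bar y,\omega]$. We follow three quantities,
$$\iota_1=\mathbb E\hat y_k^2\ \le\ \iota_2=\mathbb Ey_k^2\theta^2\ \le\ \iota_4=(\mathbb Ey_k^4\theta^4)^{1/2}.$$
Primes denote the same objects for the parent $x$ and its observation $O$.

**Lemma 7.** *For any symmetric observations of the children,*
$$\mathbb E[\theta'^2\mid\bar x]\le Cx_k^2\,\iota_2,\qquad\iota_4'\le C\iota_4.\tag{15}$$
*If they are sharp, and $D$ is given by (5), then also*
$$\iota_2'\le C\iota_1+o(\iota_4),\qquad\iota_1'\le\frac{ds_k}D\,\iota_1+o(\iota_4).\tag{16}$$
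*The constant $C$ depends only on $\alpha,\Delta,\kappa$.*

*Proof.* For each child draw a fair sign $\zeta_j$. Let $\bar\omega_j$ be $\omega_j$, with flip $k$ applied when $\zeta_j=-1$. Put $\bar O=(Y_j,\bar\omega_j)_j$. Observing $O$ is equivalent to observing $\bar O$ and the $\zeta_j$. The pair $(\bar x,\bar O)$ is independent of $\operatorname{sign}x_k$.

Given $(\bar x,\bar O)$, the variables $\zeta_j\operatorname{sign}x_k$ are independent, with means
$$\eta_j=\mathbb E[\theta_jJ_j\mid\bar x,Y_j,\bar\omega_j].$$
Here $\theta_j$ is evaluated at $(\bar y_j,\bar\omega_j)$, and $J_j$ is as in (9) with $l=k$. Thus $\theta'=\tanh\sum_j\zeta_j\operatorname{artanh}\eta_j$, and
$$\mathbb E[\theta'^{2p}\mid\bar x,\bar O]\le C\Big(\sum_j\eta_j^2\Big)^p\qquad(p=1,2).\tag{17}$$
This is trivial if the sum exceeds $1/4$. Otherwise the argument of $\tanh$ has mean and subgaussian variance $O(\sum_j\eta_j^2)$.

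By Jensen's inequality and (9),
$$\mathbb E[\eta^2\mid\bar x]\le Cs_kx_k^2\iota_2,\qquad\mathbb E[\eta^4\mid\bar x]\le Cs_k^2x_k^4\iota_4^2.$$
Together with (17) this proves (15), and also $\mathbb E\theta'^4\le C\iota_4^2$.

Now assume sharpness. The observation $\bar\omega$ is also sharp, since it gives $\bar y$ the same posterior as $\omega$ does. Let $\omega'$ be a sharp observation of $x$ that contains $x_k$ and does not involve a given child. Put $\beta=\mathbb E[\zeta\mid Y,\bar\omega,\omega']$ for that child. Use (9), and then Lemma 5 with $f=|y_k|\theta/\sqrt{\iota_4}$. This gives
$$\beta=\sigma_kx_k\,\hat y_k(\bar\omega)\,\frac{Y-\hat Y}{D(p,q)}+o\big(\sqrt{s_k\iota_4}\big)\quad\text{in }L^{5/2}.\tag{18}$$
Here $p$ is the profile of $\omega'$, and $\hat y_k(\bar\omega)$ is the function $\omega\mapsto\hat y_k$ evaluated at $\bar\omega$. Jensen's inequality also gives $\mathbb E\beta^4\le Cs_k^2\iota_4^2$.

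For $\omega'=x$ we have $|\beta|=|\eta|$. Then (17), (18) and the last claim of Lemma 5 give the first bound in (16).

For the second bound, let $\omega'$ consist of $x_k$ and the observations from all other children. By the Mecke formula and Lemma 6, it is sharp with profile (5). Conditioning reduces entropy, and a sign of mean $\beta$ has entropy at least $\log2-\beta^2/2-\beta^4$. Therefore
$$I_0:=I\big(x_k;(\zeta_j)_j\mid\bar O\big)\le d\,\mathbb E\Big[\frac{\beta^2}2+\beta^4\Big]\le\frac{ds_k}{2D}\,\iota_1+o(\iota_4).\tag{19}$$

We also have $I(x_k;\bar O)=O(1/r)$. To see this, reveal the other coordinates of $x$ and all the $\bar y_j$. Each child then gives a sample from $\frac12N(a,1)+\frac12N(-a,1)$, with $a$ as in (9). The relative entropy of this law from $N(0,1)$ is at most $a^4/2$.

Passing to a subsequence, there are two cases.

If $\iota_4$ is bounded away from zero, the Gaussian rate-distortion bound gives
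$$\iota_1'\le-\log(1-\iota_1')\le2I(x_k;O)=2I_0+o(\iota_4).$$

If $\iota_4\to0$, then $I(x_k;O)\to0$, so $\mathbb E[x_k^2\mid O]\to1$ in $L^2$. Let $\tilde\theta$ be the conditional mean of $\operatorname{sign}x_k$ given $|x_k|$ and $O$. Pinsker's inequality gives $\mathbb E\tilde\theta^2\le2I_0$, and Jensen's gives $\mathbb E\tilde\theta^4\le C\iota_4^2$. Since
$$\hat x_k^2\le\mathbb E[x_k^2\mid O]\;\mathbb E[\tilde\theta^2\mid O],$$
we again get $\iota_1'\le2I_0+o(\iota_4)$.

In both cases (19) completes the proof. ∎

Let $\omega_t$ consist of the tree and its entries up to depth $t$, together with the latent vectors at depth $t$. Let $\iota(t)$ be the larger of the values of $\iota_2$ for this observation on the two sides. It is nonincreasing in $t$.

**Proposition 8.** *For $r$ large and fixed, $\iota(t)\to0$ as $t\to\infty$.*

We use the following result of Makur and Polyanskiy [18, Theorem 1]. A channel $W$ is *less noisy* than a channel $V$ if $I(U;W(X))\ge I(U;V(X))$ for every pair $(U,X)$. This holds if and only if $\chi^2(PW\|QW)\ge\chi^2(PV\|QV)$ for all input laws $P,Q$. The relation passes to products of channels, by replacing one factor at a time and conditioning on the other outputs.

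*Proof.* Put $\iota=\iota(t)$. We show that $\iota(t+T+3)\le\iota/2$ for a constant $T$, uniformly in $t$. Call the vertices at depth $T+1$ the boundary, and reveal $\bar z$ at each of them. This can only increase $\iota_2$ at the root. Each boundary sign is now seen through its own subtree, of depth $t+2$.

*Replacing the boundary channels.* By (15), a child of a boundary vertex satisfies $\mathbb E[\theta^2\mid\bar y]\le C\iota y_k^2$. Call its edge *heavy* if $|\eta|>1/2$. By Markov's inequality and (9), the expected number of heavy edges at a vertex is at most
$$4^pd\,\mathbb E[\theta^2J^{2p}]\le C_p\,\iota\,r^{1-p}.$$
Take $p=T+3$. The probability that some boundary vertex has a heavy edge is then $o(\iota)$. This event is independent of the root's latent vector. Given the revealed $\bar z$, it is also independent of the boundary signs. We may therefore delete the heavy edges and their subtrees, at a cost $o(\iota)$ in $\iota_2$.

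The remaining edges at a boundary vertex form a Poisson process. The $\chi^2$-divergence between its laws under the two signs is
$$4\,\mathbb E\Big[\frac{\theta^2}{1-\theta^2}\,\Big|\,\bar z\Big]=\exp\Big(4d\,\mathbb E\Big[\frac{\eta^2\mathbf 1_{|\eta|\le1/2}}{1-\eta^2}\,\Big|\,\bar z\Big]\Big)-1\le e^{C\iota z_k^2}-1,$$
where $\theta$ now denotes the bias of the boundary sign.

For a symmetric binary-input channel with bias $\theta$, inputs of means $a,b$ give output divergence $(a-b)^2\,\mathbb E[\theta^2/(1-b^2\theta^2)]$. So the binary symmetric channel with squared bias $\min(1,C'\iota z_k^2)$ is less noisy than our channel.

Replace all boundary channels by these, conditionally on the revealed $\bar z$, the root's $\bar x$, and the entries above the boundary. The mutual information of a fair sign lies between $\frac12\mathbb E\theta^2$ and $\mathbb E\theta^2$. The old value of $\iota_2$ at the root is thus at most twice the new one.

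*Propagation.* The new boundary observation is sharp with profile $\mathbf 1$, and it has $\iota_1\le\iota_4\le C\iota$. By Lemma 6 all observations above it are sharp. Apply the second bound in (16) $T$ times and the first bound once, controlling $\iota_4$ by (15). We obtain
$$\iota(t+T+3)\le\Big(C\prod_{i=1}^T\frac{d_is_k}{D_i}+o(1)\Big)\iota,$$
where $C$ does not depend on $T$. The $o(1)$ is uniform in $t$, since the argument applies to any sequence $t=t(r)$.

The $d_i$ alternate between $\epsilon\sqrt\alpha$ and $\epsilon/\sqrt\alpha$. By Lemma 2(ii), we can fix $T$ so that the bracket is below $1/2$ for large $r$. ∎

### C. A matrix of rank $r+1$ with almost the same sample

*Proof of Theorem 2(a).* Condition on the sample, on $\bar x_1$, and on all latent vectors at distance at least $t$ from row 1. With probability tending to one these include $x_2$, and the neighbourhood of row 1 is a tree. By the Markov property and Jensen's inequality,
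$$\limsup_n\ \mathbb E\big(\mathbb E[x_{1k}x_{2k}\mid\text{sample}]\big)^2\le\iota(t).$$
Let $t\to\infty$. The Frobenius norm of $n^{-1}\mathbb E[x^k(x^k)^{\mathsf T}\mid\text{sample}]$ then tends to zero in $L^2$. This norm bounds $n^{-1}\mathbb E[(u\cdot x^k)^2\mid\text{sample}]$ for every Euclidean unit vector $u$. The argument for $y^k$ is the same. ∎

*Proof of Theorem 2(b).* Give each vertex $v$ three independent fair signs $\varsigma_v^0,\varsigma_v^1,\varsigma_v^2$, where $\varsigma_v^0$ is the sign of its $k$-th latent coordinate. Give each column $j$ an independent uniform type $c_j\in\{1,2\}$. Say that the entry $(i,j)$ *uses system $c$* if the $k$-th term of (1) is taken to be
$$\sigma_k|x_{ik}y_{jk}|\,\varsigma_i^c\varsigma_j^c.$$
In $M$ every entry uses system 0. Define $M'$ by letting $(i,j)$ use system $c_j$.

The $k$-th term of $M'$ is a sum of two rank one matrices. Their factors are asymptotically orthogonal to each other and to all the other factors. Hence $M'$ has rank $r+1$, with $\sigma_k$ replaced by two limiting singular values $\sigma_k/\sqrt2$. It is almost surely admissible.

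Fix the revealed positions, and switch the entries from system 0 to system $c_j$ one at a time. Consider the switch of $e=(i,j)$. Condition on the other revealed values, the types, $\bar x_i$, and all variables at vertices at distance at least $t$ from $i$ in the graph without $e$. For all but $o(n)$ edges, the neighbourhood of $i$ is a tree that does not contain $j$.

We claim that each $\varsigma_i^c$ is then no more predictable than the root sign is from $\omega_t$. Take $\varsigma_i^c$ as reference sign at the root. At any other vertex, take the sign in the system used by its parent edge. Reveal the ratios of all signs to the reference signs at their vertices. Given these ratios, the root sign and the sign products on the edges are independent and fair, exactly as in the original model. Each boundary reference sign equals the root sign, times the edge products along its path, times a known sign. The observation is therefore equivalent to $\omega_t$, which proves the claim.

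Under either system, the conditional law of $Y_e$ is a mixture of the same two Gaussians. By the claim and Proposition 8, the mixing weights tend to $1/2$ on average over $e$, as $n\to\infty$ and then $t\to\infty$.

The other revealed values have the same joint law before and after the switch. We can thus couple consecutive samples so that only $Y_e$ may differ, with probability $o(1)$ on average over $e$. Composing these $O(n)$ couplings gives $o(n)$ expected differences.

Choose a budget that bounds the number of differences with probability tending to one. Using the coupling, an adversary turns a sample of $M'$ into a sample of $M$. On such a sample a sound estimator may output only $r$, by soundness for $M$, and only $r+1$, by soundness for $M'$. It therefore abstains with probability tending to one. ∎

## VI. Conclusion

For Gaussian factors of large rank and bounded condition number, observed with positive noise, formula (2) locates the transition of every singular direction. Its last value $\epsilon_r$ is the threshold for robust certification of the rank. The statistical and computational thresholds agree to leading order in $r$. For equal singular values they coincide with the spectral threshold, and for unequal ones they can be much smaller.

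Three questions remain open. Our converse needs $\Delta>0$, so for exactly noiseless entries we prove only that $\epsilon_r$ suffices. The converse for the rank concerns estimators that tolerate $o(n)$ corruptions, whereas the converse for directions holds for all estimators. Finally, the constants in our algorithm are very large. It would be useful to know whether a Bethe Hessian built from the residuals $\rho_{ij}$ reaches the same thresholds.
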